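# The critical gain of the Gaussian moment equations in supralinear circuits with afferent input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note we determine how far the Gaussian moment equations of Hennequin and Lengyel can be guaranteed to have a single, stable stationary solution. We treat any circuit of threshold-power-law neurons with integer exponent $n\ge2$, under white or exponentially correlated noise. We take the worst case over constant inputs, noise covariances and an arbitrary layer of afferent neurons. Each circuit then has a critical gain, given exactly by the circle criterion of control theory. Among states whose single-neuron gains lie below this value, there is at most one fixed point, and it is stable. Under any larger bound on the gains, each property fails for some input. With equal time constants, the equations converge to a unique state for every input exactly when each strongly connected component, after a positive rescaling of its rows, is symmetric and negative semidefinite.

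**Contents.** 1 Introduction · 2 Theoretical results · 3 Examples

## 1 Introduction

In this note we study the moment equations that Hennequin and Lengyel (2016) derived for noisy rate networks with nonlinearity $r=k\lfloor u\rfloor_+^n$. Assuming Gaussian membrane potentials, they obtained a closed deterministic flow for the means and covariances. It gives access to the variability of stabilized supralinear networks (Ahmadian et al., 2013), and has been used to optimize such networks (Echeveste et al., 2020). Stationary statistics are computed by running the flow until it settles. The authors expected the outcome to be independent of the initial condition whenever the network is ergodic.

We find the exact limit of such a guarantee for $n\ge2$, when the circuit may also be driven by afferent neurons. The relevant gain of a neuron is the largest eigenvalue of the $2\times2$ Jacobian of its moment conversion. For every connectivity and every set of time constants, a linear matrix inequality defines a critical gain $g_\star$. Fixed points with gains below $g_\star$ are stable and unique in that range, and $g_\star$ cannot be increased for any circuit (Theorem 1). This yields a classification of the circuits whose moment equations always converge to a unique state (Theorem 2).

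The inputs that prove sharpness have large fluctuations and means far below threshold. We therefore also treat arbitrary operating points, including inhibition-stabilized ones. There we give a sufficient condition for stability, and a condition of the same form that is necessary once each neuron is represented by two cells (Theorem 3). The two conditions do not coincide.

Multiple solutions of Gaussian closures are known for particular oscillators (Langley, 1988; Fan and Ahmadi, 1990), and closure artefacts have been mapped numerically in chemical kinetics (Schnoerr et al., 2014). Lambert et al. (2022) proved convergence for gradient dynamics in a strongly convex potential. Shen and Hu (2025) and Clark (2026) address a different question, the true covariance of large random networks; we do not study accuracy here.

Our sufficient conditions adapt the circle criterion (Zames, 1966), as van den Berg et al. (2007) did for harmonic linearization. The converse uses a separation argument from the theory of diagonal stability (Barker et al., 1978; Kraaijevanger, 1991) and from robust control (Megretski and Treil, 1993; Shamma, 1994). In robust control, necessity is proved by choosing a destabilizing feedback operator. Here the nonlinearity is fixed, and the new step is to produce the required feedback through the input alone.

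Section 2 gives the derivations and collects the theorems. Section 3 works out two examples: an inhibitory ring that forgets its initial condition under every input but has $g_\star<\infty$, and an excitatory–inhibitory pair.

## 2 Theoretical results

**Notations.** Brackets $\langle\cdot\rangle$ denote expectations, $\|\cdot\|$ is the $L^2$ norm, and $Z$ is a standard Gaussian variable. Inequalities between diagonal matrices are entrywise along the diagonal. A matrix is Hurwitz if its eigenvalues have negative real parts. *Stable* means locally exponentially stable. *Unstable* means that the Jacobian has a positive eigenvalue.

### 2.1 Model setup

Fix $f(u)=k\lfloor u\rfloor_+^n$, with $k>0$ and an integer $n\ge2$. A *circuit* consists of $N$ neurons with weights $W$ and time constants $T=\operatorname{diag}(\tau_i)>0$. It may receive input from finitely many afferent neurons, which receive no synapses themselves:

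$$
T\dot u=-u+h+Wf(u)+Vf(a)+\eta,\qquad T_a\dot a=-a+h_a+\eta_a. \tag{1}
$$

The noise $(\eta,\eta_a)$ is centred and Gaussian. Its covariance at lag $s$ is either $Q\,\delta(s)$ or $Q\,e^{-|s|/\tau_\eta}$, with $Q\succ0$. We fix either choice, including $\tau_\eta$, throughout.

An *environment* is a choice of $(V,T_a,h,h_a,Q)$, possibly with no afferents. Equation (1) is an instance of Hennequin and Lengyel's model, and the environment adds no feedback loop to the circuit.

For a Gaussian variable $x=\mu+\sigma Z$, put

$$
\nu=\langle f(x)\rangle,\qquad \gamma=\langle f'(x)\rangle,\qquad \hat f(x)=\nu+\gamma(x-\mu).
$$

Let bars refer to the whole network, afferents included, and let $\bar J=\bar T^{-1}(\bar W\operatorname{diag}\bar\gamma-I)$. The moment equations are

$$
\bar T\dot{\bar\mu}=-\bar\mu+\bar h+\bar W\bar\nu,\qquad
\dot\Sigma=\bar J\Sigma+\Sigma\bar J^\top+R. \tag{2}
$$

For white noise, $R=\bar T^{-1}Q\bar T^{-1}$. For correlated noise, $R=\bar T^{-1}\Sigma^\star+(\bar T^{-1}\Sigma^\star)^\top$, where the noise–potential covariance obeys

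$$
\dot\Sigma^\star=-\Sigma^\star/\tau_\eta+Q\bar T^{-1}+\Sigma^\star\bar J^\top .
$$

We consider *valid* states: those in which the covariance of the potentials, jointly with the noise in the correlated case, is positive definite. This covariance obeys a Lyapunov equation for a system that is controllable from the noise. Hence validity is preserved, and any positive semidefinite fixed point is valid.

A solution of (2) gives the moments of a Gaussian process that solves (1) with $f$ replaced by $\hat f$. Indeed, once $\bar\mu(t),\bar\nu(t),\bar\gamma(t)$ are given, that equation is linear and its moment equations are (2). We write $v$ for the circuit part of this process. Two solutions can be realized as jointly Gaussian processes driven by the same noise.

### 2.2 Gain of the moment conversion

Define $\alpha=\langle f'(x)Z\rangle$ and $\beta=\langle f'(x)(Z^2-1)\rangle$. Differentiating $\nu=\langle f(x)\rangle$ and $\sigma\gamma=\langle f(x)Z\rangle$ gives

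$$
d\nu=\gamma\,d\mu+\alpha\,d\sigma,\qquad \sigma\,d\gamma=\alpha\,d\mu+\beta\,d\sigma. \tag{3}
$$

For $\sigma>0$, both $\alpha=\sigma\langle f''(x)\rangle$ and $\beta=\sigma\langle f''(x)Z\rangle$ are positive, because $f''$ is nonnegative, nondecreasing and nonconstant. The Jacobian of $(\mu,\sigma)\mapsto(\nu,\sigma\gamma)$ and its eigenvalues are

$$
M=\begin{pmatrix}\gamma&\alpha\\ \alpha&\gamma+\beta\end{pmatrix},\qquad
g^\pm=\gamma+\frac\beta2\pm\sqrt{\alpha^2+\frac{\beta^2}4}. \tag{4}
$$

We call $g^+$ the *gain*. At $\sigma=0$ it is the usual gain $f'(\mu)$.

**Lemma 1.** *Let $x,y$ be jointly Gaussian, $\delta=y-x$ and $\Delta=\hat f(y)-\hat f(x)$. If $L\le g^-$ and $g^+\le U$ along the segment from $x$ to $y$, then*

$$
\langle(\Delta-L\delta)(U\delta-\Delta)\rangle\ge0. \tag{5}
$$

*For $L=0$, it suffices that $g^+\le U$ at the two endpoints.*

*Proof.* Let $\mathcal V=\operatorname{span}(1,x,y)\subset L^2$. For $w\in\mathcal V$, Gaussian integration by parts shows that $\hat f(w)$ is the orthogonal projection of $f(w)$ onto $\mathcal V$. The derivative of $\hat f$ at $w$ is therefore the symmetric operator with quadratic form $e\mapsto\langle f'(w)e^2\rangle$.

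This operator equals $M$ on $\operatorname{span}(1,w)$ and $\gamma I$ on the orthogonal complement. If $w$ is constant, it equals $f'(w)I$. In either case its extreme eigenvalues are $g^\pm(w)$. Averaging along the segment gives $\Delta=\bar M\delta$, with $\bar M$ symmetric and its spectrum in $[L,U]$. This proves (5).

Finally, $g^-\ge0$ because $f'\ge0$. The function $g^+(w)=\max_{\|e\|=1}\langle f'(w)e^2\rangle$ is convex because $f'$ is convex. ∎

The proof also shows that $\hat f$ is Lipschitz on $L^2$-bounded sets of jointly Gaussian variables.

### 2.3 Contraction of the moment flow

For a diagonal matrix $L$, put

$$
J_L=T^{-1}(WL-I),\qquad H_L(\omega)=(I+\mathrm i\omega T-WL)^{-1}W.
$$

For diagonal $L<U$, the *circle condition* $\mathcal C(L,U)$ states that $J_L$ is Hurwitz and that there are weights $p_i>0$ with

$$
\sum_i p_i\left(\operatorname{Re}\big[\bar z_i(H_L(\omega)z)_i\big]-\frac{|z_i|^2}{U_i-L_i}\right)<0
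\qquad(\omega\in\mathbb R,\ 0\ne z\in\mathbb C^N). \tag{6}
$$

The *critical gain* of the circuit is

$$
g_\star=\sup\{g>0:\ \mathcal C(0,gI)\text{ holds}\}\in(0,\infty].
$$

The condition $\mathcal C(0,gI)$ holds for every $0<g<g_\star$.

By *components* we mean the strongly connected components of the graph with an edge $j\to i$ whenever $H_{L,ij}\not\equiv0$. For $L=0$, these are the components of $W$.

Inequality (6) can be met if and only if it can be met on each component. Necessity follows by restricting $z$. For sufficiency, use the variables $\sqrt{p_i}z_i$, in which $H_{L,ij}$ is multiplied by $\sqrt{p_i/p_j}$. Scaling the weights of successive components by increasing powers of a small number makes the coupling between components uniformly small. Each diagonal block stays negative definite uniformly in $\omega$, since $H_L$ vanishes at infinity.

**Lemma 2.** *Assume $\mathcal C(L,U)$, and fix any environment.*

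1. *Every fixed point with $L_i\le g_i^-$ and $g_i^+\le U_i$ for all circuit neurons is stable.*
2. *If $L=0$, any two bounded solutions with $g_i^+(t)\le U_i$ for all $t\ge0$ approach each other exponentially. The constants depend on the solutions only through a bound on their moments.*

*Proof.* We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996). Let $J$ be Hurwitz and let $q(x,w)$ be a real quadratic form. The lemma says that the following are equivalent:

- There is a symmetric $X$ for which $2x^\top X(Jx+Bw)+q(x,w)$ is negative definite.
- The Hermitian extension of $q$ is negative at $((\mathrm i\omega-J)^{-1}Bw,w)$ for all $w\ne0$ and all $\omega\in\mathbb R\cup\{\infty\}$.

Take $J=J_L$, $B=T^{-1}W$ and $q=\sum_i p_iw_i\big(x_i-w_i/(U_i-L_i)\big)$. Substituting $w=r-Lx$, we obtain positive constants $p_i'$ and $c$ such that

$$
2x^\top XT^{-1}(-x+Wr)+\sum_i p_i'(r_i-L_ix_i)(U_ix_i-r_i)\le-c(|x|^2+|r|^2). \tag{7}
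$$

Taking $r=Lx$ shows that $X\succ0$. With a smaller $c$, (7) survives a slight widening of the intervals $[L_i,U_i]$.

Realize two solutions with the same noise, and let $\delta=v-v'$ and $\Delta=\hat f(v)-\hat f(v')$. Then

$$
T\dot\delta=-\delta+W\Delta+e,\qquad e=V\big(\hat f(a)-\hat f(a')\big).
$$

The afferents are linear filters of their input, so $\|e(t)\|\le Ce^{-c't}\|a(0)-a'(0)\|$. As long as (5) holds for every circuit neuron, taking expectations in (7) gives

$$
\frac d{dt}\langle\delta^\top X\delta\rangle\le-c\|\delta\|^2+C\|\delta\|\,\|e\|.
$$

Consequently,

$$
\|\delta(t)\|\le Ce^{-c''t}\big(\|\delta(0)\|+\|a(0)-a'(0)\|\big). \tag{8}
$$

Lemma 1 now proves part 2.

For part 1, take $v'$ stationary. Nearby initial moments can be realized at an $L^2$ distance bounded by a constant times their distance from the fixed point. To do so, use the square root of the covariance, conditional on the initial noise in the correlated case. The functions $g^\pm$ are continuous, so (5) holds for the widened intervals while $\|\delta\|$ is small. By (8), it stays small and decays exponentially. ∎

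### 2.4 Fixed points with prescribed fluctuations

Express the noise in terms of independent standard white sources $\zeta=(\zeta_1,\zeta_2,\dots)$. A *kernel* $\varphi\in\mathcal H=L^2(\mathbb R_+;\ell^2)$ represents the stationary process $\int_0^\infty\varphi(s)\cdot\zeta(t-s)\,ds$. The inner product $(\cdot,\cdot)$ of $\mathcal H$ is the equal-time covariance.

Let $\Gamma=\operatorname{diag}(\gamma_i)$ be such that $J_\Gamma$ is Hurwitz. Denote by $\varphi_i(\Gamma)$ the kernels of the stationary solution of

$$
T\dot x=(W\Gamma-I)x+V\Gamma_a(a-\langle a\rangle)+\eta, \tag{9}
$$

where $\Gamma_a>0$ holds the stationary mean slopes of the afferents. Each $H_{\Gamma,ij}$ acts on $\mathcal H$ by causal convolution. For unit kernels $\psi_1,\dots,\psi_N$, define

$$
K_{ij}(\Gamma,\psi)=(\psi_i,\,H_{\Gamma,ij}\psi_j).
$$

**Lemma 3.** *Given such a $\Gamma$, numbers $\sigma_i>0$ and unit kernels $\psi_i$, there are environments in which $\|\varphi_i(\Gamma)\|=\sigma_i$ and $\varphi_i(\Gamma)/\sigma_i$ is arbitrarily close to $\psi_i$.*

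*Proof.* Consider an afferent with time constant $\tau'$ that is driven by one source and projects to one circuit neuron. Its contribution to the input in (9) is an arbitrary multiple of the kernel $e^{-s/\tau'}$. For correlated noise, this kernel is further convolved with $e^{-s/\tau_\eta}$.

These exponentials span a dense subspace of $L^2(\mathbb R_+)$, by uniqueness of the Laplace transform. The extra convolution and the solution operator of (9) are bounded. Their ranges contain all smooth kernels compactly supported in $(0,\infty)$. The attainable vectors $\varphi$ are therefore dense in $\mathcal H^N$. They remain dense if we add weak independent noise to every neuron to make $Q\succ0$, holding $V\Gamma_a$ fixed.

It remains to match the norms exactly. Fix a small $\epsilon>0$, and let $\varphi^{(0)}$ approximate $((1-\epsilon)\sigma_i\psi_i)_i$. For each $j$, use new afferents and new sources to build $\varphi^{(j)}$, approximating a vector with a unit kernel in position $j$ and zero elsewhere. The sum $\varphi^{(0)}+\sum_j\sqrt{t_j}\,\varphi^{(j)}$ has the required norms when

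$$
\sum_jt_j\|\varphi_i^{(j)}\|^2=\sigma_i^2-\|\varphi_i^{(0)}\|^2 .
$$

For fine enough approximations, this linear system has a solution close to $t_j=(2\epsilon-\epsilon^2)\sigma_j^2>0$. The resulting directions are within $O(\sqrt\epsilon)$ of the $\psi_i$. ∎

Now fix the environment except for $h$, and choose $\gamma\in(0,\infty)^N$ with $J_\Gamma$ Hurwitz. Equation (9) determines all covariances, and in particular $\sigma_i=\|\varphi_i(\Gamma)\|$. The mean slope increases from $0$ to $\infty$ with $\mu$, so exactly one $\mu_i$ gives slope $\gamma_i$. These moments form a fixed point of (2) for the input

$$
h(\gamma)=\mu-W\nu-V\nu_a .
$$

The map $\gamma\mapsto h(\gamma)$ is smooth. Write $\boldsymbol\alpha=\operatorname{diag}(\alpha_i)$, $\boldsymbol\beta=\operatorname{diag}(\beta_i)$ and $\psi_i=\varphi_i/\sigma_i$, and put

$$
\mathcal D=\det\Big(I-K(\Gamma,\psi)\big[\boldsymbol\beta+\boldsymbol\alpha H_\Gamma(0)\boldsymbol\alpha\big]\Big). \tag{10}
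$$

**Lemma 4.** *The determinant of $\partial h/\partial\gamma$ has the sign of $\mathcal D$. If $\mathcal D<0$, the fixed point is unstable.*

*Proof.* Differentiating (9) gives $d\varphi=H_\Gamma\,d\Gamma\,\varphi$. With $x_i=\sigma_i\,d\gamma_i$, it follows that $d\sigma=Kx$. By (3), $d\mu=\boldsymbol\alpha^{-1}(I-\boldsymbol\beta K)x$, and

$$
dh=(I-W\Gamma)\,d\mu-W\boldsymbol\alpha\,d\sigma
=(I-W\Gamma)\boldsymbol\alpha^{-1}\Big(I-\big[\boldsymbol\beta+\boldsymbol\alpha H_\Gamma(0)\boldsymbol\alpha\big]K\Big)x .
$$

Since $\det(I-W\Gamma)=\det(-TJ_\Gamma)>0$, the first claim follows.

For the second, restrict (2) to the invariant set on which the afferent moments are stationary. Let $y$ collect the remaining covariances. The equations take the form

$$
T\dot\mu=h-\mathcal A(\mu,y),\qquad \dot y=\mathcal F(\gamma,y).
$$

At fixed $\gamma$, the matrix $\partial_y\mathcal F$ is Hurwitz. Its eigenvalues are sums of two eigenvalues of $\bar J$, or of one such eigenvalue and $-1/\tau_\eta$.

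The change of variables $(\mu,y)\mapsto(\gamma,y)$ has positive Jacobian determinant. A Schur complement gives

$$
\det\frac{\partial(\mathcal A,-\mathcal F)}{\partial(\gamma,y)}=\det(-\partial_y\mathcal F)\,\det\frac{\partial h}{\partial\gamma}.
$$

If $\mathcal D<0$, the Jacobian $\mathcal G$ of the flow thus satisfies $\det(-\mathcal G)<0$. Hence $\det(sI-\mathcal G)$ has a positive root. ∎

### 2.5 Worst-case fluctuations

We next convert a failure of the circle condition into a negative determinant.

**Lemma 5.** *Let $J_L$ be Hurwitz, and let $0<D'<D$ be diagonal. If $\mathcal C(L,L+D')$ fails, there are unit kernels $\psi_i$ with $\det(I-K(L,\psi)D)<0$.*

*Proof.* Choose a component $S$ on which (6), with widths $D'$, cannot be met. For $z\in\mathbb C^S$, define $c(\omega,z)\in\mathbb R^S$ by

$$
c_i=\operatorname{Re}\big[\bar z_i(H_L(\omega)z)_i\big]-|z_i|^2/D_i .
$$

Suppose that no finite sum of these vectors has all entries positive. Such sums form a convex cone, so separation gives a nonzero $p\ge0$ with $p\cdot c(\omega,z)\le0$ for all $\omega$ and $z$.

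If $p_j=0$, this semidefinite Hermitian form has a zero $j$th diagonal entry. Its $j$th column then vanishes, so $p_iH_{L,ij}\equiv0$ for all $i\in S$. Strong connectivity would force $p=0$. Thus $p>0$, and (6) holds on $S$ with widths $D'$, a contradiction.

There are therefore finitely many pairs $(\omega_l,z^{(l)})$ with $\sum_lc_i(\omega_l,z^{(l)})>0$ for every $i\in S$. Consider the wave packets

$$
\xi_i(s)=\ell^{-1/2}\,\mathbf 1_{[0,\ell]}(s)\,\big(z_i^{(l)}e^{\mathrm i\omega_ls}\big)_l ,
$$

in which each complex coordinate occupies two real sources. The impulse response of $H_L$ is integrable. As $\ell\to\infty$, convolution therefore acts on the $l$th coordinate as multiplication by $H_L(\omega_l)$, up to $o(1)$ in norm.

Take $\ell$ large, and put $x_i=\|\xi_i\|>0$ and $\psi_i=\xi_i/x_i$. Then

$$
(K_{SS}\,x)_i>x_i/D_i\qquad(i\in S). \tag{11}
$$

The diagonal matrix with entries $E_i=x_i/(K_{SS}x)_i\in(0,D_i)$ satisfies $\det(I-K_{SS}E)=0$.

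This determinant is affine in each $E_i$. Its value at an interior point of $\prod_i[0,D_i]$ is thus an average of its values at the corners, with positive weights. It equals $1$ at the origin, so it is negative at some corner. That is,

$$
\det(I-K_{S'S'}D_{S'})<0\quad\text{for some }S'\subseteq S. \tag{12}
$$

For every $j\notin S'$, now take $\psi_j$ to be a long wave packet of very high frequency on sources of its own. The off-diagonal entries in row and column $j$ of $K$ vanish, and $K_{jj}$ is as small as we like. The full determinant then has the sign of (12). ∎

Far below threshold, the matrix in square brackets in (10) approaches the diagonal matrix of gains. This lets us apply Lemma 5 to actual fixed points.

**Lemma 6.** *Suppose that, in some environment, the directions $\psi_i$ of the kernels $\varphi_i(0)$ satisfy $\det(I-K(0,\psi)E^0)<0$ for a diagonal $0<E^0<gI$. Multiply $V$ and $\eta$ by a sufficiently large constant. Then one value of $h$ gives an unstable fixed point, and one value of $h$ gives two distinct fixed points. All these fixed points have $g_i^+<g$, and their slopes $\gamma_i$ can be made arbitrarily small.*

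*Proof.* Choose a compact box $\mathcal B\subset(0,g)^N$ whose interior contains both $E^0$ and a point near the origin at which $\det(I-K(0,\psi)E)>0$. Let $\Lambda$ be the multiplying constant. Set

$$
\theta^2=2(n-1)\log\Lambda,\qquad \gamma_i=E_i/\theta^2\qquad(E\in\mathcal B).
$$

All limits below are as $\Lambda\to\infty$, uniformly on $\mathcal B$.

Since $\Gamma\to0$, the matrix $J_\Gamma$ is eventually Hurwitz and $K\to K(0,\psi)$. Each $\sigma_i/\Lambda$ tends to a positive constant. The distance to threshold $\theta_i=-\mu_i/\sigma_i$ solves

$$
kn\,\sigma_i^{n-1}\big\langle\lfloor Z-\theta_i\rfloor_+^{n-1}\big\rangle=E_i/\theta^2 .
$$

The logarithm of the expectation must therefore be $-\theta^2/2+O(\log\theta)$. Gaussian tail asymptotics give $\theta_i/\theta\to1$.

When the law of $Z$ is weighted by $f'(\mu_i+\sigma_iZ)$, the overshoot $t=Z-\theta_i>0$ has density proportional to $t^{n-1}e^{-\theta_it-t^2/2}$. Its first two moments tend to zero. Hence $\alpha_i\sim\gamma_i\theta_i$ and $\beta_i\sim\gamma_i\theta_i^2$. By (4) and (10),

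$$
\alpha_i\to0,\qquad\beta_i\to E_i,\qquad g_i^+\to E_i,\qquad\mathcal D\to\det(I-K(0,\psi)E).
$$

For large $\Lambda$, all gains on $\mathcal B$ are below $g$, and $\mathcal D$ takes both signs in the interior of $\mathcal B$. Lemma 4 supplies an unstable fixed point. It also shows that $\det(\partial h/\partial\gamma)$ takes both signs.

An injective continuous map from a connected open subset of $\mathbb R^N$ into $\mathbb R^N$ has the same local degree at every point. So $\gamma\mapsto h(\gamma)$ is not injective on this box, and two distinct fixed points share an input. ∎

### 2.6 Convergence from all initial conditions

**Lemma 7.** *We have $g_\star=\infty$ if and only if every component $S$ of $W$ admits a diagonal $P>0$ with*

$$
PW_{SS}+W_{SS}^\top P\preceq0\qquad\text{and}\qquad PW_{SS}T_{SS}\ \text{symmetric}. \tag{13}
$$

*In that case, in every environment, all valid solutions of (2) exist for all positive times and converge to the same fixed point.*

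*Proof.* Suppose $g_\star=\infty$. Restrict (6) to $S$, normalize the weights, and let $g\to\infty$ along a subsequence. We obtain a nonzero diagonal $P\ge0$ with $\operatorname{Re}\,z^*PH_0(\omega)z\le0$ for all $\omega$ and all $z\in\mathbb C^S$. As in Lemma 5, $P>0$. Substituting $z=(I-\mathrm i\omega T_{SS})y$ turns this inequality into

$$
\operatorname{Re}\,y^*PW_{SS}\,y+\omega\operatorname{Im}\,y^*PW_{SS}T_{SS}\,y\le0 .
$$

It holds for all $y$ and $\omega$ exactly when (13) does. Conversely, (13) gives (6) on each component for every finite $g$, so $g_\star=\infty$.

We prove boundedness one component at a time, starting upstream. We use an energy of the type standard for diagonally stable networks (Forti and Tesi, 1995):

$$
\mathcal E=\frac{k}{n+1}\sum_{i\in S}p_i\tau_i\,m_i^{n+1},\qquad
m_i=\big\langle\lfloor v_i\rfloor_+^{n+1}\big\rangle^{1/(n+1)} .
$$

By the projection property in Lemma 1, the recurrent contribution to $\dot{\mathcal E}$ is

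$$
\sum_{i,j\in S}p_iW_{ij}\langle f(v_i)\hat f(v_j)\rangle=\sum_{i,j\in S}p_iW_{ij}\langle\hat f(v_i)\hat f(v_j)\rangle\le0 .
$$

Upstream input and correlated noise are Gaussian with bounded moments. White noise contributes an Itô term proportional to $\langle f'(v_i)\rangle$. Hölder's inequality therefore gives

$$
\dot{\mathcal E}\le k\sum_{i\in S}p_i\big(-m_i^{n+1}+Cm_i^n+Cm_i^{n-1}\big)\le C'-c\,\mathcal E .
$$

Thus $m_i$ is bounded. By Hölder's inequality again, so are $\nu_i$ and $\sigma_i\gamma_i=\langle f(\mu_i+\sigma_iZ)Z\rangle$, and hence $\|\hat f(v_i)\|$. Each $v_i$ is a stable linear filter of these inputs and of the noise, so $\|v_i\|$ is bounded too. Every solution is therefore global and bounded.

Any two solutions now have gains below some finite $g$, so part 2 of Lemma 2 applies. Comparing a solution with its own time shifts shows that it is Cauchy as $t\to\infty$. It converges to a fixed point, and the limit is the same for all solutions. ∎

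### 2.7 Summary of results

The following statements hold for every $k>0$, every integer $n\ge2$, every circuit $(W,T)$ and either noise model. Environments may include afferents, and gains refer to circuit neurons.

> **Theorem 1 (critical gain).**
>
> (a) If $0<g<g_\star$, then in every environment the moment equations have at most one fixed point with $\max_ig_i^+\le g$. Any such fixed point is stable.
>
> (b) If $g>g_\star$, there is an environment with an unstable fixed point, and an environment with two distinct fixed points. All these fixed points have $\max_ig_i^+<g$, and their mean slopes $\gamma_i$ can be made arbitrarily small.

*Proof.* Part (a) is Lemma 2 with $L=0$ and $U=gI$. For (b), choose $g_\star<g_1<g$. Lemma 5 gives kernels with $\det(I-g_1K(0,\psi))<0$. This inequality is open in $\psi$, so Lemma 3 with $\Gamma=0$ realizes it in an environment. Apply Lemma 6 with $E^0=g_1I$. ∎

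When $g_\star<\infty$, the effective Jacobian $J_\Gamma$ therefore cannot certify stability of the moment flow. It can be arbitrarily close to $-T^{-1}$ at an unstable fixed point.

> **Theorem 2 (classification).** The following are equivalent.
>
> 1. In every environment, the moment equations have at most one fixed point.
> 2. In every environment, they converge to the same fixed point from all valid initial conditions.
> 3. $g_\star=\infty$.
> 4. Every strongly connected component of $W$ satisfies (13) for some diagonal $P>0$.
>
> With equal time constants, (13) says that $PW_{SS}$ is symmetric and negative semidefinite.

*Proof.* Lemma 7 gives $3\Leftrightarrow4$ and $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate, and Theorem 1(b) gives $1\Rightarrow3$. ∎

Condition (13) requires every neuron on a feedback loop to inhibit itself. It excludes $W_{jj}>0$ directly. If $W_{jj}=0$, its first part gives $p_iW_{ij}=-p_jW_{ji}$ within the component, while its second part gives these two weights the same sign, so both vanish. In particular, a circuit without autapses has $g_\star=\infty$ only if it is feedforward.

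For the last theorem, the *doubled circuit* replaces each neuron by two copies and each connection by four connections of half the weight. Its weight matrix is $W\otimes\Pi$, where $\Pi=\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$.

> **Theorem 3 (any operating point).** Prescribe means $\mu_i$ and standard deviations $\sigma_i>0$ for which $J_\Gamma$ is Hurwitz.
>
> (a) If $\mathcal C(\operatorname{diag}g^-,\operatorname{diag}g^+)$ holds, every fixed point with these marginals is stable. This is true in every environment, for both the circuit and the doubled circuit.
>
> (b) If $\mathcal C(\Gamma,\Gamma+t\boldsymbol\beta)$ fails for some $0<t<1$, then in some environment the doubled circuit has an unstable fixed point with exactly these marginals.

*Proof.* Doubling replaces $H_L$ by $H_L\otimes\Pi$ and adds the eigenvalues $-1/\tau_i$ to $J_L$. It therefore preserves the circle condition, and Lemma 2 gives (a).

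For (b), Lemma 5 gives kernels with $\det(I-K\boldsymbol\beta)<0$. Assign $\psi_i$ and $-\psi_i$ to the two copies of neuron $i$. Then $K$ becomes $K\otimes(I-\Pi)$, which annihilates the term $\boldsymbol\alpha H_\Gamma(0)\boldsymbol\alpha\otimes\Pi$ in (10). Hence $\mathcal D=\det(I-K\boldsymbol\beta)<0$. Lemmas 3 and 4 complete the proof. ∎

**Note on implementation.** Inequality (7) is linear in $X$ and $p'$. Thus $g_\star$ can be computed by bisection on a semidefinite feasibility problem of size $2N$. The gains need no new integrals. In the notation of Hennequin and Lengyel's recursion, (3) and homogeneity give

$$
\alpha=n\sigma\gamma^{(n-1)},\qquad\beta=(n-1)\gamma^{(n)}-\mu\alpha/\sigma .
$$

For $n=2$ and $\mu=0$, the interval in Theorem 3(a) is approximately $[0.15\gamma,\,2.85\gamma]$. The interval in Theorem 3(b) approaches $[\gamma,2\gamma]$ as $t\to1$.

### 2.8 Extension to circuits without afferents

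Afferents serve only to shape the spectrum of the input. Without them, Theorem 1(a) still holds. We do not obtain the exact threshold in that setting, but we can bound it from above.

Assume equal time constants $\tau$. Define $g_0\ge g_\star$ by imposing (6) at $\omega=0$ only. Put $\rho=1/2$ for white noise and $\rho=(2\tau_\eta+\tau)/(2\tau_\eta+2\tau)$ for correlated noise.

**Proposition 4.** *If $g>g_0/\rho$, the conclusions of Theorem 1(b) hold without afferents.*

*Proof.* Let $Q$ be proportional to a correlation matrix $C$. The uncoupled potentials share a normalized autocorrelation $r(s)$, and direct integration gives $\int_0^\infty\tau^{-1}e^{-s/\tau}r(s)\,ds=\rho$. Hence $K_{ij}(0,\psi)=\rho W_{ij}C_{ij}$.

Run the separation argument of Lemma 5 at $\omega=0$, with real vectors and $D=\rho gI$. It gives a component $S$ and a matrix $G=\sum_lz^{(l)}z^{(l)\top}$ such that

$$
\sum_{j\in S}W_{ij}G_{ij}>G_{ii}/(\rho g)\qquad(i\in S).
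$$

Perturb $G$ to be positive definite, extend it by the identity outside $S$, and let $C$ be its correlation matrix. Then (11) holds with $D=gI$ and $x_i=\sqrt{G_{ii}}$. By the argument leading to (12), $\det(I-KE)$ is negative at a corner of $[0,g]^N$, and so at a nearby interior point. Lemma 6 applies. ∎

The threshold without afferents thus lies in $[g_\star,\,g_0/\rho]$. For the values $\tau=20$ ms and $\tau_\eta=50$ ms used by Hennequin and Lengyel, $1/\rho=7/6$.

## 3 Examples

We evaluate the criteria analytically for two circuits, both with $T=I$.

### 3.1 Inhibitory ring

Take $N\ge3$ neurons on a ring, each inhibiting itself and its successor with unit weight. Consider two trajectories of the *original* dynamics with the same input. Let $\delta=u-u'$ and $\Delta=f(u)-f(u')$. Since $\delta_i\Delta_i\ge0$,

$$
\frac d{dt}\sum_i|\delta_i|\le-\sum_i|\delta_i|-\sum_i|\Delta_i|+\sum_i|\Delta_{i-1}|=-\sum_i|\delta_i| .
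$$

The ring therefore forgets its initial condition at the leak rate, whatever its input. Without noise, it has a single, globally attracting fixed point.

The weights $p$ that satisfy (6) form a convex, rotation-invariant set, so we may take them all equal. The matrix $W$ is normal. Its eigenvalues satisfy $|\lambda_j|=2s_j$ and $\operatorname{Re}\lambda_j=-2s_j^2$, where $s_j=|\cos(\pi j/N)|$. Since

$$
\sup_\omega\operatorname{Re}\frac\lambda{1+\mathrm i\omega}=\frac{|\lambda|+\operatorname{Re}\lambda}2,
$$

we obtain

$$
g_\star=\frac1{\max_j(s_j-s_j^2)}<\infty .
$$

For three neurons, $g_\star=4$ exactly. Under any larger bound on the gain, some afferent input gives the moment equations two fixed points. Ergodicity of the network is therefore not enough for the moment equations to have a unique stationary solution.

### 3.2 Excitatory–inhibitory pair

Let $W=\left(\begin{smallmatrix}a&-b\\c&-d\end{smallmatrix}\right)$, with $b,c>0$ and $a,d\ge0$. Multiply the Hermitian form in (6) by $-g(1+\omega^2)$. Its diagonal entries become $p_1(1+\omega^2-ga)$ and $p_2(1+\omega^2+gd)$. The squared modulus of its off-diagonal entry is

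$$
\frac{g^2}4\big[(p_2c-p_1b)^2+\omega^2(p_2c+p_1b)^2\big]\ \ge\ p_1p_2\,g^2bc\,\omega^2,
$$

with equality when $p_1b=p_2c$. Requiring positive definiteness for all $\omega$ gives

$$
g_\star=\sup\Big\{g>0:\ ga<1,\quad g\sqrt{bc}<\sqrt{1-ga}+\sqrt{1+gd}\Big\}.
$$

For a pure loop ($a=d=0$), this is $2/\sqrt{bc}$, although the linearized circuit is stable at all gains.

Inhibition-stabilized states have $\gamma_1a>1$, so they lie beyond $g_\star$. Theorem 3 still applies to them. Take the balanced pair $W=w\left(\begin{smallmatrix}1&-\kappa\\1&-\kappa\end{smallmatrix}\right)$ of Murphy and Miller (2009), with $w>0$ and $\kappa\ge1$. Give both neurons mean $\mu=0$ and the same variance, so that $\beta=(n-1)\gamma$. The eigenvalues of $J_\Gamma$ are $-1$ and $-1-\gamma w(\kappa-1)$, and

$$
H_\Gamma(\omega)=\frac W{1+\gamma w(\kappa-1)+\mathrm i\omega}.
$$

Testing (6) with $\omega=0$ and $z=(1,0)$ shows that Theorem 3(b) applies whenever

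$$
\gamma w\,(n-\kappa)>1 .
$$

For $n=2$ and $\kappa=1.1$, this means $\gamma w>10/9$, just beyond the onset of inhibition stabilization at $\gamma w=1$. A circuit of two excitatory and two inhibitory cells then has, for suitable afferent input, an unstable fixed point of the moment equations with every mean potential exactly at threshold.
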